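\documentclass[11pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\bA}{\mathbf A}
\newcommand{\bB}{\mathbf B}
\newcommand{\bI}{\mathbf I}
\newcommand{\bM}{\mathbf M}
\newcommand{\bP}{\mathbf P}
\newcommand{\bS}{\mathbf S}
\newcommand{\bT}{\mathbf T}
\newcommand{\bSig}{\mathbf\Sigma}
\newcommand{\bb}{\mathbf b}
\newcommand{\be}{\mathbf e}
\newcommand{\br}{\mathbf r}
\newcommand{\bu}{\mathbf u}
\newcommand{\bv}{\mathbf v}
\newcommand{\bx}{\mathbf x}
\newcommand{\bz}{\mathbf z}
\newcommand{\cC}{\mathcal C}
\newcommand{\cI}{\mathcal I}
\newcommand{\cR}{\mathcal R}
\newcommand{\cW}{\mathcal W}
\DeclareMathOperator{\ran}{range}
\DeclareMathOperator{\lev}{lev}

\title{Accelerating pseudoinverse-free randomized block iterative algorithms by stepsizes alone}
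\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chebyshev stepsizes reduce the iteration count of the Landweber iteration from order $\kappa$ to order $\sqrt\kappa$, where $\kappa$ is the condition number of $\bA^\top\bA$ on its range. We study how much of this gain survives, in the mean square sense, when each iteration samples only a fraction $q$ of the rows or of the columns. Given bounds on the extreme singular values, we construct explicit stepsizes that halve the mean square error in $O(q^{-1}\kappa^{1-\sqrt q/58})$ iterations, with no momentum and no pseudoinverse. Conversely, for uniform block sampling with fixed $q<1$, every stepsize rule needs order $\kappa^{\pi/(\pi+2\arcsin\sqrt q)}$ iterations in the worst case. The best exponent of $\kappa$ is therefore $1-\Theta(\sqrt q)$. It exceeds $1/2$ for every $q<1$ and tends to $1/2$ as $q\to1$. In contrast, the exponent is exactly one if proper blocks of rows and of columns are both sampled, uniformly and independently, after the stepsize is chosen. We also show that for block Kaczmarz iterations with three blocks, no ordering and no relaxation parameters in $[0,2]$ give a worst-case exponent below one.
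\end{abstract}

\section{Introduction}

The randomized Kaczmarz algorithm \cite{SV} and the randomized coordinate descent, or Gauss--Seidel, algorithm \cite{LL} solve a linear system
\begin{equation}\label{sys}
\bA\bx=\bb,\quad \bA\in\R^{m\times n},\quad \bb\in\R^m,
\end{equation}
using one row or one column at a time. Du and Sun \cite{DS} placed these algorithms, their pseudoinverse-free block versions, and the doubly stochastic Gauss--Seidel algorithm \cite{RHRL} in the common form
\begin{equation}\label{dsbi}
\bx^k=\bx^{k-1}-\gamma_k\bT\bT^\top\bA^\top\bS\bS^\top(\bA\bx^{k-1}-\bb),
\end{equation}
where the random matrices $\bS$ and $\bT$ are drawn afresh in each iteration. The case $\bT=\bI$ is block row sampling, and the case $\bS=\bI$ is block column sampling. They proved linear convergence for constant stepsizes $\gamma_k$. The resulting iteration counts grow at least linearly with $\kappa=\sigma_{\max}^2(\bA)/\sigma_{\min}^2(\bA)$, and their experiments show a strong dependence on the stepsize. This raises the question of how fast (\ref{dsbi}) can be when the stepsizes are chosen freely.

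Without sampling, the answer is classical. Chebyshev stepsizes give order $\sqrt\kappa$ \cite{Y53}, which is optimal among algorithms based on matrix-vector products \cite{DEM}. Suitable orderings of these stepsizes limit the growth of additive perturbations \cite{LF,AGZ}. Overrelaxation gives order $\sqrt\kappa$ for consistently ordered positive definite matrices \cite{Y54}, and occasional long steps accelerate exact gradient descent on smooth convex functions \cite{AP,GSW}. With sampling, order $\sqrt\kappa$ is known for algorithms that carry additional momentum vectors \cite{LS,LW}. The closest work without momentum is that of Necoara \cite{Nec}, who analyzed block Kaczmarz iterations with Chebyshev stepsizes. His accelerated estimate concerns the expectation of the iterates and does not control their variance. A two-step schedule for stochastic gradients with small variance is studied in \cite{BZZ}. We know of no earlier stepsize rule that lowers the exponent of $\kappa$ in the mean square sense, for all matrices, at a fixed sampling fraction below one.

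In this paper, we give such a rule for every sampling fraction, and we show that its gain in the exponent is optimal up to an absolute constant factor. We assume that bounds on the singular values are known and scale the system so that
\begin{equation}\label{scale}
\sigma_{\max}(\bA)\le1,\qquad \sigma_{\min}^2(\bA)\ge1/\kappa.
\end{equation}
We say that a random matrix $\bS$ has {\it sampling fraction} $q\in(0,1]$ if
\begin{equation}\label{frac}
\E[\bS\bS^\top]=\bI,\qquad \E[(\bS\bS^\top)^2]\preceq q^{-1}\bI.
\end{equation}
For {\it uniform block sampling}, $\bS=\sqrt{m/\ell}\,\bI_{:,\cI}$ with $\cI$ a uniformly random $\ell$-subset of $[m]$, and $q=\ell/m$. A uniformly chosen block of a partition into $c$ parts, scaled by $\sqrt c$, has $q=1/c$. A matrix with $\ell$ columns and independent $N(0,1/\ell)$ entries has $q=\ell/(\ell+m+1)$.

{\it Main theoretical results}. Define
\begin{equation}\label{exps}
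\theta(q)=\frac{\log4}{\log(4+\sqrt q/10)}\le1-\frac{\sqrt q}{58},\qquad
\nu(q)=\frac{\pi}{\pi+2\arcsin\sqrt q}\ge1-\sqrt q.
\end{equation}
\begin{itemize}
\item[(1)] Under (\ref{scale}) and (\ref{frac}), an explicit list of at most $504\,q^{-1}\kappa^{\theta(q)}$ stepsizes, depending only on $q$ and $\kappa$, halves the mean square error. This holds for row sampling on consistent systems (Theorem \ref{row}) and, in the $\bA^\top\bA$ seminorm, for column sampling on arbitrary systems (Theorem \ref{col}). Running the two in succession solves arbitrary least squares problems with the same exponent (Theorem \ref{ext}).
\item[(2)] For uniform block sampling with fixed $q<1$, no stepsize rule has a worst-case exponent below $\nu(q)>1/2$. When $m$ is large enough, this is true even if the rule knows the solution and all samples in advance (Theorem \ref{lower}). On the other hand, every exponent above $1/2$ is attained when $q$ is close enough to one (Theorem \ref{large}).
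\item[(3)] If $\bS$ and $\bT$ are independent uniform samples of proper blocks, then no stepsizes chosen before the current sample give a worst-case exponent below one (Theorem \ref{double}).
\item[(4)] Long steps are necessary. For three blocks of orthonormal rows, with one relaxation parameter in $[0,2]$ per block update, no order of the blocks gives a worst-case exponent below one (Theorem \ref{short}).
\end{itemize}

{\it Organization of the paper}. Section 2 constructs the stepsizes and proves the convergence estimates. Section 3 treats the extended algorithm, Section 4 contains the lower bounds, and Section 5 concludes. Sampling fractions close to one are treated in the appendix.

{\it Notation}. We write $[m]=\{1,\dots,m\}$, $\|\cdot\|$ for the Euclidean and spectral norms, $\bA^\dag$ for the pseudoinverse, and $\sigma_{\min}(\bA)$ for the smallest nonzero singular value. Row and column submatrices are $\bA_{\cI,:}$ and $\bA_{:,\cI}$. The expectation given the first $k-1$ iterations is $\E_{k-1}$. The least squares solution nearest to $\bx^0$ is
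$$\bx_\star^0=\bA^\dag\bb+(\bI-\bA^\dag\bA)\bx^0.$$

{\it Preliminary}. The noise created by one step is amplified by later steps, which in turn create new noise. We control the resulting sum with a discrete version of the $3G$ argument of potential theory; see, e.g., \cite{CZ}.

Give each $s\in[N]$ a weight $w_s\ge0$ and an integer level $\lev(s)$, and put $\lev(0)=\lev(N+1)=\infty$. Let $d(s,t)=d(t,s)>0$ be given for distinct $s,t\in\{0,\dots,N+1\}$. A {\it chain} from $r$ to $t$ is a sequence $r=s_0<s_1<\dots<s_{k+1}=t$ with $k\ge0$. Its weight is
$$\prod_{i=1}^kw_{s_i}\prod_{i=0}^kd(s_i,s_{i+1})^{-2}.$$

\begin{lemma}\label{chain}
Suppose that the following hold for some $\Lambda\ge1$.
\begin{itemize}
\item[\rm(a)] If $r<s<t$ and $\lev(s)\le\min\{\lev(r),\lev(t)\}$, then $d(r,t)\le\Lambda(d(r,s)+d(s,t))$.
\item[\rm(b)] For each $t\in\{0,\dots,N+1\}$, the sum of $w_s/d(s,t)^2$ over all $s\in[N]$ with $s<t$ and $\lev(s)\le\lev(t)$ is at most $1/(16\Lambda^2)$. The same holds with $s>t$.
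\end{itemize}
Then the chains from $0$ to $N+1$ have total weight at most $2/d(0,N+1)^2$.
\end{lemma}
\begin{proof}
Let $G(r,t)$ be the total weight of the chains from $r$ to $t$ whose interior points have level at most $\min\{\lev(r),\lev(t)\}$. We prove $G(r,t)\le2/d(r,t)^2$ by induction on $t-r$. Splitting a chain at its first interior point of largest level gives
$$G(r,t)\le d(r,t)^{-2}+\sum_sw_sG(r,s)G(s,t),$$
where $s$ ranges over the points considered in (a). By the induction hypothesis, (a), and (b),
$$d(r,t)^2G(r,t)\le1+8\Lambda^2\sum_sw_s\left(\frac1{d(r,s)^2}+\frac1{d(s,t)^2}\right)\le2.$$
The case $r=0$, $t=N+1$ is the assertion.
\end{proof}

\section{The block iterative algorithm with long steps}

The errors of row sampling and of column sampling both obey a recursion
\begin{equation}\label{rec}
\be^k=\be^{k-1}-\gamma_k\bM^\top\bSig_k\bM\be^{k-1},\qquad \be^0\in\ran(\bM^\top),
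\end{equation}
where $\|\bM\|\le1$ and the symmetric random matrices $\bSig_k$ satisfy $\E_{k-1}[\bSig_k]=\bI$ and $\E_{k-1}[\bSig_k^2]\preceq q^{-1}\bI$. All iterates lie in $\ran(\bM^\top)$. Put $\bB=\bM^\top\bM$ and define
$$V_Z(\be)=\|\bM(\bI+Z\bB)^{-1}\be\|^2,\qquad Z\ge0.$$
This is the squared residual after an exact proximal step of length $Z$. The next lemma compares a sampled step of any length with an increase of $Z$.

\begin{lemma}\label{step}
For all $Z\ge0$ and $\gamma_k\ge0$,
$$\E_{k-1}[V_Z(\be^k)]\le V_{Z+\gamma_k}(\be^{k-1})+\frac{\gamma_k^2}{q(1+Z)^2}V_0(\be^{k-1}).$$
\end{lemma}
\begin{proof}
Write $\gamma=\gamma_k$ and $\be=\be^{k-1}$, so that
$$\be^k=(\bI-\gamma\bB)\be-\gamma\bM^\top(\bSig_k-\bI)\bM\be.$$
The last term has conditional mean zero. Moreover, $\|\bM(\bI+Z\bB)^{-1}\bM^\top\|\le1/(1+Z)$ and $\E_{k-1}[(\bSig_k-\bI)^2]\preceq(q^{-1}-1)\bI$. Hence
$$\E_{k-1}[V_Z(\be^k)]\le V_Z((\bI-\gamma\bB)\be)+\frac{(q^{-1}-1)\gamma^2}{(1+Z)^2}V_0(\be).$$
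For each eigenvalue $\mu\in[0,1]$ of $\bB$, we have
$$\frac{1-\gamma\mu}{1+Z\mu}=\frac1{1+(Z+\gamma)\mu}-\frac{\gamma\mu}{1+Z\mu}\cdot\frac{(Z+\gamma)\mu}{1+(Z+\gamma)\mu}.$$
The right side is a difference of two nonnegative numbers, the second of which is at most $\gamma/(1+Z)$. Its square is at most the sum of their squares. Therefore
$$V_Z((\bI-\gamma\bB)\be)\le V_{Z+\gamma}(\be)+\frac{\gamma^2}{(1+Z)^2}V_0(\be),$$
and the result follows.
\end{proof}

We now define the stepsizes. Lists are concatenated by juxtaposition, powers denote repetition, and a bar denotes reversal. Let
$$\beta=\sqrt q/10,\qquad n_0=\lceil40/q\rceil,\qquad v_j=(4+\beta)^{j-1}.$$
The list $\cW_0$ consists of $n_0$ steps of size $1/n_0$, which have level $0$. For $j\ge1$, set
\begin{equation}\label{words}
\cR_j=\cW_0^{2^{j-1}}\cW_1^{2^{j-2}}\cdots\cW_{j-1},\qquad
\cW_j=\overline\cR_j\,(\beta v_j)\,\cR_j,\qquad
\cC_j=\cR_j\overline\cR_j.
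\end{equation}
The central step $\beta v_j$ of $\cW_j$ is a {\it long step} of level $j$. We call $\cR_j$ a {\it ramp} and $\cC_j$ a {\it cycle}. Each $\cW_j$ is a palindrome.

Placing a long step between two copies of a shorter list is the idea behind the schedules of \cite{AP,GSW}. Here we also need the growing multiplicities in the ramps. Without them, every lower level would add a fixed amount to the sum in Lemma \ref{chain}(b).

The ramp $\cR_{j+1}$ consists of each factor of $\cR_j$ twice, followed by $\cW_j$. By induction, the steps of $\cR_j$ sum to $v_j$, and their number is at most $(n_0+1/3)4^{j-1}$. Thus the number $N_J$ and the sum $\Gamma_J$ of the steps of $\cC_J$ satisfy
\begin{equation}\label{size}
N_J\le84\,q^{-1}4^{J-1},\qquad \Gamma_J=2(4+\beta)^{J-1}.
\end{equation}

\begin{lemma}\label{sep}
Let $\cC_J=(\gamma_1,\dots,\gamma_N)$, $w_s=\gamma_s^2/q$, and $a,Z\ge0$. For $s<t$, define
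\begin{equation}\label{dist}
d(s,t)=1+\sum_{s<r<t}\gamma_r+a\,1_{\{s=0\}}+Z\,1_{\{t=N+1\}}.
\end{equation}
Then the hypotheses of Lemma \ref{chain} hold with $\Lambda=1.05$.
\end{lemma}
\begin{proof}
In (a), we have $d(r,t)=d(r,s)+d(s,t)+\gamma_s-1$. If $s$ has level $0$, then $\gamma_s\le1$. If $s$ has level $j\ge1$, then its two adjacent ramps lie strictly between $r$ and $t$, because all their steps have level below $j$. Hence $\gamma_s=\beta v_j\le0.05(d(r,s)+d(s,t))$. This proves (a).

For (b), fix $t$ and one side of $t$. The steps of level $0$ contribute at most
\begin{equation}\label{base}
\frac1{qn_0^2}\sum_{k\ge0}\frac1{(1+k/n_0)^2}\le\frac{1+n_0}{qn_0^2}\le\frac{41}{1600}.
\end{equation}
It remains to treat the long steps when $t$ has level $j\ge1$ or is an endpoint. For an endpoint, put $j=J$.

Let $Q_i$ be the sum of the squares of the long steps of $\cR_i$. Then $Q_1=0$ and $Q_{i+1}=4Q_i+\beta^2v_i^2$, so $Q_i\le\beta^2v_i^2/12$. The corresponding sum for $\cW_i$ is at most $\frac76\beta^2v_i^2$.

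Moving away from $t$, we first traverse $\cR_j$. For $1\le i<j$, this ramp has $2^{j-1-i}$ factors $\cW_i$, and the steps before them sum to $2^{j-i}v_i$. Its long steps therefore contribute to $\sum_s\gamma_s^2/d(s,t)^2$ at most
$$\sum_{i=1}^{j-1}2^{j-1-i}\,\frac{7\beta^2}{6\cdot4^{j-i}}\le\frac7{12}\beta^2.$$
Beyond this ramp, the cycle is a concatenation of lists $\cW_i$ with $i\le j$ and of single steps of level above $j$, which are not counted. Measure position by the sum of the steps passed since leaving $t$. A list $\cW_i$ with $1\le i\le j$ then occupies an interval $[x,x+z]$ with $x\ge v_j$ and $2v_i\le z\le3x$. Its long steps contribute at most
$$\frac{7\beta^2v_i^2}{6x^2}\le\frac{7\beta^2v_j}{12}\cdot\frac z{x^2}\le\frac{7\beta^2v_j}3\left(\frac1x-\frac1{x+z}\right).$$
These intervals do not overlap, so the total is at most $\frac73\beta^2$. Dividing by $q$ and adding (\ref{base}), we bound the sum in (b) by
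$$\frac{41}{1600}+\frac{35}{1200}<\frac1{18}<\frac1{16\Lambda^2}.\qedhere$$
\end{proof}

The following theorem is our main convergence result. It bounds the effect of a cycle in terms of one exact proximal step, whose length grows faster than the number of iterations.

\begin{theorem}\label{main}
Run {\rm(\ref{rec})} with the stepsizes $\cC_J$, and let $N=N_J$ and $\Gamma=\Gamma_J$. Then
$$\E[\|\bM\be^N\|^2]\le2\|\bM(\bI+\Gamma\bB)^{-1}\be^0\|^2,\qquad
\E[\|\be^N\|^2]\le2(\be^0)^\top(\bI+\Gamma\bB)^{-1}\be^0.$$
\end{theorem}
\begin{proof}
Put $\Gamma(s,t)=\sum_{s<r<t}\gamma_r$ and $w_s=\gamma_s^2/q$. Repeated use of Lemma \ref{step} gives, for $1\le t\le N+1$ and $Z\ge0$,
\begin{equation}\label{renew}
\E[V_Z(\be^{t-1})]\le V_{Z+\Gamma(0,t)}(\be^0)+\sum_{s=1}^{t-1}\frac{w_s\,\E[V_0(\be^{s-1})]}{(1+Z+\Gamma(s,t))^2}.
\end{equation}
Expand $\be^0$ in orthonormal eigenvectors of $\bB$, with coefficients $c_i$ and eigenvalues $\mu_i\in(0,1]$. With $a_i=1/\mu_i-1\ge0$, we have
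$$V_Y(\be^0)=\sum_i\frac{c_i^2}{\mu_i}\,\frac1{(1+a_i+Y)^2},\qquad Y\ge0.$$
Start from (\ref{renew}) with $t=N+1$, and substitute (\ref{renew}) with $Z=0$ until no expectation remains on the right. This gives
$$\E[V_Z(\be^N)]\le\sum_i\frac{c_i^2}{\mu_i}\,G_i,$$
where $G_i$ is the total weight of the chains from $0$ to $N+1$ for (\ref{dist}) with $a=a_i$. By Lemmas \ref{chain} and \ref{sep}, $G_i\le2(1+a_i+\Gamma+Z)^{-2}$. Thus
$$\E[V_Z(\be^N)]\le2V_{Z+\Gamma}(\be^0)\quad\mbox{for all }Z\ge0.$$
The case $Z=0$ is the first estimate. The second follows by integration over $Z\ge0$, since
$$\int_0^\infty V_{Z+Y}(\be)\,dZ=\be^\top(\bI+Y\bB)^{-1}\be$$
for all $Y\ge0$ and $\be\in\ran(\bM^\top)$.
\end{proof}

Let $J(\kappa)$ be the least $J$ with $\Gamma_J\ge3\kappa$. Then $J(\kappa)\ge2$, and minimality gives $4^{J(\kappa)-1}\le4(3\kappa/2)^{\theta(q)}\le6\kappa^{\theta(q)}$. By (\ref{size}), we obtain
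\begin{equation}\label{count}
N_{J(\kappa)}\le504\,q^{-1}\kappa^{\theta(q)},\qquad \frac2{1+\Gamma_{J(\kappa)}/\kappa}\le\frac12.
\end{equation}

\subsection{Block row sampling}

\begin{theorem}\label{row}
Assume {\rm(\ref{scale})}, let {\rm(\ref{sys})} be consistent, let $\bT=\bI$, and let $\bS$ have sampling fraction $q$. Run {\rm(\ref{dsbi})} with $p$ repetitions of $\cC_{J(\kappa)}$. The number $k$ of iterations is at most $504\,p\,q^{-1}\kappa^{\theta(q)}$, and
$$\E[\|\bx^k-\bx_\star^0\|^2]\le2^{-p}\|\bx^0-\bx_\star^0\|^2.$$
\end{theorem}
\begin{proof}
The error $\be^k=\bx^k-\bx_\star^0$ satisfies (\ref{rec}) with $\bM=\bA$ and $\bSig_k=\bS\bS^\top$. Apply Theorem \ref{main} and (\ref{count}) to each cycle, conditionally on the preceding cycles.
\end{proof}

\begin{remark}
The residual is accelerated without any assumption on $\sigma_{\min}(\bA)$. Since $\mu/(1+\Gamma\mu)^2\le1/(4\Gamma)$, Theorem \ref{main} and {\rm(\ref{size})} show that one cycle $\cC_J$ of $N$ steps gives
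$$\E[\|\bA\bx^N-\bb\|^2]\le\frac14\left(\frac{84}{qN}\right)^{1/\theta(q)}\|\bx^0-\bx_\star^0\|^2,$$
where $1/\theta(q)>1$.
\end{remark}

Algorithm 1 states the case of uniform block sampling. It differs from the block row uniform sampling algorithm of \cite{DS} only in the stepsizes.

\begin{center}
\begin{tabular*}{\textwidth}{l}
\toprule
{\bf Algorithm 1:} Block row uniform sampling with long steps\\
\midrule
\quad Given $\bx^0$, a block size $\ell$, and $\kappa$ satisfying (\ref{scale}), set $q=\ell/m$\\
\quad Let $\gamma_1,\gamma_2,\ldots$ be the periodic repetition of $\cC_{J(\kappa)}$\\
\quad {\bf for} $k=1,2,\ldots$ {\bf do}\\
\quad\qquad Draw a uniformly random $\ell$-subset $\cI$ of $[m]$\\
\quad\qquad Set $\bx^k=\bx^{k-1}-(\gamma_k/q)(\bA_{\cI,:})^\top(\bA_{\cI,:}\bx^{k-1}-\bb_\cI)$\\
\quad {\bf end for} (stop at the end of a cycle)\\
\bottomrule
\end{tabular*}
\end{center}

\subsection{Block column sampling}

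\begin{theorem}\label{col}
Assume {\rm(\ref{scale})}, let $\bS=\bI$, and let $\bT$ have sampling fraction $q$. For arbitrary $\bb$, the iterate of {\rm(\ref{dsbi})} after $p$ repetitions of $\cC_{J(\kappa)}$ satisfies
$$\E[\|\bA(\bx^k-\bA^\dag\bb)\|^2]\le2^{-p}\|\bA(\bx^0-\bA^\dag\bb)\|^2.$$
\end{theorem}
\begin{proof}
Since $\bA^\top\bb=\bA^\top\bA\bA^\dag\bb$, the vector $\be^k=\bA(\bx^k-\bA^\dag\bb)$ satisfies (\ref{rec}) with $\bM=\bA^\top$ and $\bSig_k=\bT\bT^\top$. Now argue as in Theorem \ref{row}.
\end{proof}

This result applies to ordinary Gauss--Seidel relaxations. Let $\mathbf H\in\R^{n\times n}$ be symmetric positive definite with unit diagonal and condition number $\kappa$, and let its graph be properly colored with $c$ colors. In iteration $k$, choose a color uniformly and relax its variables with parameter $c\gamma_k/\|\mathbf H\|$. Variables of one color do not interact, so this is block column sampling with $\bA^\top\bA=\mathbf H/\|\mathbf H\|$ and $q=1/c$. An expected number of at most
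$$504\,n\,\kappa^{1-1/(58\sqrt c)}$$
single-variable relaxations therefore halves the expected squared error in the energy norm. No consistent ordering is required. If $\mathbf H$ has at most $c$ nonzero entries per row, a greedy coloring uses at most $c$ colors.

\subsection{Large samples}

The exponent $\theta(q)$ stays close to one even for $q=1$. Replacing each long step by a group of Chebyshev steps gives the following result, which is proved in the appendix.

\begin{theorem}\label{large}
For every $\eta>0$ there are $q_\eta<1$ and $C_\eta$ with the following property. For each $\kappa\ge1$ there is a list of $N\le C_\eta\kappa^{1/2+\eta}$ positive stepsizes for which {\rm(\ref{rec})} satisfies $\E[\|\be^N\|^2]\le\frac12\|\be^0\|^2$ whenever $q\ge q_\eta$ and $\sigma_{\min}^2(\bM)\ge1/\kappa$.
\end{theorem}

\section{The extended algorithm with long steps}

The extended algorithms of \cite{ZF,DS} use an auxiliary vector $\bz$ to remove the part of $\bb$ outside $\ran(\bA)$. We run their two updates in succession. Starting from $\bz=\bb$, perform $p$ repetitions of $\cC_{J(\kappa)}$ with
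$$\bz\leftarrow\bz-\gamma_k\bA\bT\bT^\top\bA^\top\bz.$$
Then fix $\bz$ and, starting from $\bx=\bx^0$, perform $p$ repetitions with
$$\bx\leftarrow\bx-\gamma_k\bA^\top\bS\bS^\top(\bA\bx-\bb+\bz).$$

\begin{theorem}\label{ext}
Assume {\rm(\ref{scale})}, and let $\bS$ and $\bT$ have sampling fraction $q$. For $\bA$ of any rank, any $\bb$, and $p\ge1$, this algorithm uses at most $1008\,p\,q^{-1}\kappa^{\theta(q)}$ updates, and its output satisfies
$$\E[\|\bx-\bx_\star^0\|^2]\le2^{2-p}\left(\|\bx^0-\bx_\star^0\|^2+\kappa\|\bA\bA^\dag\bb\|^2\right).$$
\end{theorem}
\begin{proof}
Put $\bz_\star=(\bI-\bA\bA^\dag)\bb$ and $R=\kappa\|\bA\bA^\dag\bb\|^2$. We always have $\bb-\bz\in\ran(\bA)$, so the system $\bA\bx=\bb-\bz$ is consistent. Its solution nearest to $\bx^0$ is $\widehat\bx=\bx_\star^0-\bA^\dag(\bz-\bz_\star)$. Theorem \ref{row} for $\bA^\top\bz=\mathbf0$ gives $\E[\|\widehat\bx-\bx_\star^0\|^2]\le2^{-p}R$. Applied conditionally on $\bz$, the same theorem gives
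$$\E[\|\bx-\widehat\bx\|^2]\le2^{-p}\E[\|\bx^0-\widehat\bx\|^2]\le2^{1-p}\left(\|\bx^0-\bx_\star^0\|^2+2^{-p}R\right).$$
The result follows from $\|\bx-\bx_\star^0\|^2\le2\|\bx-\widehat\bx\|^2+2\|\widehat\bx-\bx_\star^0\|^2$.
\end{proof}

\section{Lower bounds}

In this section all systems are consistent, and $\be^k=\bx^k-\bx_\star^0$.

\subsection{Uniform block sampling with arbitrary stepsizes}

Consider a diagonal matrix with a squared diagonal entry $\mu$. One step of size $\gamma$ multiplies the mean square of the corresponding error component by $1-2\gamma\mu+\gamma^2\mu^2/q$. This is the squared modulus of a linear polynomial on a ray at angle $\arccos\sqrt q$. The exponent $\nu(q)$ comes from the corner between this ray and its conjugate, as in Szeg\H{o}'s extension of Markov's inequality \cite{Sz}. We give a direct proof. Define
$$F(y)=\log(1-2y+y^2/q),\qquad \delta(q,\kappa)=\frac{40q}{(1-q)^2}\,\kappa^{-\nu(q)}.$$

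\begin{lemma}\label{measure}
Let $0<q<1$ and $\kappa\ge1$. There is a probability measure $\chi$ on $[1/\kappa,1]$ such that $\int F(\gamma\mu)\,d\chi(\mu)\ge-\delta(q,\kappa)$ for every real $\gamma$.
\end{lemma}
\begin{proof}
For $\gamma\le0$ the integrand is nonnegative, so assume $\gamma>0$. Write $\nu=\nu(q)\in(1/2,1)$, $\phi=\arccos\sqrt q$, and $\lambda=1/\kappa$. Then
$$\nu(\pi-\phi)=\frac\pi2,\qquad \frac{1-\nu}\nu\le\sqrt q,\qquad F(y)=2\log\left|1+\frac{ye^{i(\pi-\phi)}}{\sqrt q}\right|.$$
We use the standard integral
\begin{equation}\label{mellin}
\nu\int_0^\infty\log(1+zx)\,x^{-1-\nu}dx=\frac{\pi z^\nu}{\sin\pi\nu},\qquad|\arg z|<\pi,
\end{equation}
which holds for every exponent in $(0,1)$. Its real part vanishes when $\arg z=\pi-\phi$. Hence, for $y>0$,
$$\Phi(y):=\nu\int_1^\infty F(yx)\,x^{-1-\nu}dx=-\nu\int_0^1F(yx)\,x^{-1-\nu}dx.$$
Let $\chi_0$ have density $\nu\lambda^\nu\mu^{-1-\nu}$ on $[\lambda,1]$, an atom of mass $(1-q)/\sqrt q$ at $\lambda$, and an atom of mass $12\lambda^\nu/\sqrt q$ at $1$. Then
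\begin{equation}\label{brackets}
\int F(\gamma\mu)\,d\chi_0=\left[\frac{1-q}{\sqrt q}F(\gamma\lambda)+\Phi(\gamma\lambda)\right]+\lambda^\nu\left[\frac{12}{\sqrt q}F(\gamma)-\Phi(\gamma)\right].
\end{equation}

The first bracket is nonnegative. Indeed, if $y=\gamma\lambda\ge2q$, both of its terms are nonnegative. Otherwise put $h=2y-y^2/q\in(0,q]$. Then $-F(y)\le h/(1-q)$, and $-F(yx)\ge xh$ for $0<x<1$. The latter gives $\Phi(y)\ge\nu h/(1-\nu)\ge h/\sqrt q$.

For the second bracket, put $s=\gamma/\sqrt q$, so that $F(\gamma x)\le\log(1+s^2x^2)$. Extending the integral to $(0,\infty)$ and using (\ref{mellin}) with exponent $\nu/2$ gives
$$\Phi(\gamma)\le\frac{\pi s^\nu}{\sin(\pi\nu/2)}\le7\max\{s,\sqrt q\},$$
because $(\sqrt q)^{-(1-\nu)}\le(\sqrt q)^{-\sqrt q}\le e^{1/e}$. Using instead $\log(1+s^2x^2)\le\log(1+s^2)+2\log x$ for $x\ge1$ gives
$$\Phi(\gamma)\le\log(1+s^2)+4.$$
If $s\le4\sqrt q$, the bound $F\ge\log(1-q)\ge-q/(1-q)$ shows that the second bracket is at least $-40\sqrt q/(1-q)$. If $s>4\sqrt q$, then $F(\gamma)\ge\log(1+s^2/2)$ and the bracket is nonnegative. To see this, note that for $s\le1$ we have $12F(\gamma)/\sqrt q\ge4s^2/\sqrt q\ge16s$, while for $s>1$ we have
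$$12F(\gamma)\ge\log(1+s^2)+10\log(3/2)\ge\log(1+s^2)+4.$$
Thus (\ref{brackets}) is at least $-40\sqrt q\,\lambda^\nu/(1-q)$. The mass of $\chi_0$ is at least $(1-q)/\sqrt q$, and normalizing it proves the lemma.
\end{proof}

\begin{theorem}\label{lower}
Consider {\rm(\ref{dsbi})} with $\bT=\bI$ and uniform block sampling with $q=\ell/m<1$. Let $\kappa\ge1$ and $N\ge1$.
\begin{itemize}
\item[\rm(i)] For any real $\gamma_1,\dots,\gamma_N$ fixed in advance, there are an $m\times m$ system satisfying {\rm(\ref{scale})} and $\be^0\ne\mathbf0$ such that
$$\E[\|\be^N\|^2]\ge e^{-N\delta(q,\kappa)}\|\be^0\|^2.$$
\item[\rm(ii)] If $m$ is sufficiently large in terms of $q$, $\kappa$, and $N$, there are an $m\times m$ system satisfying {\rm(\ref{scale})} and $\be^0\ne\mathbf0$ such that, with probability at least $0.9$ over the samples,
$$\|\be^N\|^2\ge\tfrac12e^{-N\delta(q,\kappa)}\|\be^0\|^2\quad\mbox{simultaneously for all real }\gamma_1,\dots,\gamma_N.$$
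\end{itemize}
\end{theorem}
\begin{proof}
Lemma \ref{measure} and Jensen's inequality give, for all real stepsizes,
\begin{equation}\label{jensen}
\int\prod_{k=1}^N(1-2\gamma_k\mu+\gamma_k^2\mu^2/q)\,d\chi(\mu)\ge e^{-N\delta(q,\kappa)}.
\end{equation}
For (i), choose $\mu\in[1/\kappa,1]$ at which the integrand is at least the right side. Take $\bA={\rm diag}(1,\sqrt\mu,\dots,\sqrt\mu)$ and $\be^0=\bI_{:,2}$.

For (ii), take $\bA={\rm diag}(\sqrt{\mu_1},\dots,\sqrt{\mu_m})$, where the empirical distribution of the $\mu_i\in[1/\kappa,1]$ converges weakly to $\chi$ as $m\to\infty$. Let all entries of $\be^0$ equal one, and let $\xi_{ik}$ indicate that row $i$ is sampled in iteration $k$. Then
$$\frac{\|\be^N\|^2}{\|\be^0\|^2}=\frac1m\sum_{i=1}^m\prod_{k=1}^N(1-\gamma_k\mu_i\xi_{ik}/q)^2=\mathbf g^\top\mathbf G_m\mathbf g.$$
Here $\mathbf g$ and $\mathbf G_m$ are indexed by subsets $U,U'$ of $[N]$, and
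$$\mathbf g_U=\prod_{k\in U}\gamma_k,\qquad(\mathbf G_m)_{U,U'}=\frac1m\sum_{i=1}^m(-\mu_i/q)^{|U|+|U'|}\prod_{k\in U\cup U'}\xi_{ik}.$$
The summands in each entry are bounded and have pairwise nonpositive covariances, so each entry has variance $O(1/m)$. Hence $\mathbf G_m$ converges in probability to a matrix $\mathbf G$ for which $\mathbf g^\top\mathbf G\mathbf g$ is the left side of (\ref{jensen}).

The matrix $\mathbf G$ is positive definite. Indeed, every sampling pattern in $\{0,1\}^N$ has positive probability, $\mu>0$ on the support of $\chi$, and a nonzero multilinear polynomial cannot vanish on all of $\{0,1\}^N$. For large $m$ we thus have $\mathbf G_m\succeq\mathbf G/2$ with probability at least $0.9$. This event does not involve the stepsizes, so (ii) follows.
\end{proof}

Reducing the mean square error by a factor $\varepsilon$ with prescribed stepsizes therefore takes at least
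$$\frac{(1-q)^2}{40q}\,\kappa^{\nu(q)}\log(1/\varepsilon)$$
iterations in the worst case. Part (ii) covers line searches and the adaptive stepsizes of \cite{Nec}. Since the matrices are diagonal, both parts also hold for column sampling.

\begin{remark}
The obstruction persists for rows of equal norm. Let $m\ge3$, let $\bP$ be the orthogonal projector onto the vectors with zero sum, and take $\bA=\bI-\bP+\sqrt\mu\,\bP$. With $\rho=q^{-1}-1$, the diagonal of $\bS\bS^\top$ has covariance $\rho m\bP/(m-1)$. Hence, for every $\br$,
$$\E[\|\bP(\bS\bS^\top-\bI)\br\|^2]\ge\rho'\|\br\|^2,\qquad\rho'=\rho\,\frac{m-2}{m-1}.$$
It follows that $\E_{k-1}[\|\bP\be^k\|^2]\ge((1-\gamma_k\mu)^2+\rho'\gamma_k^2\mu^2)\|\bP\be^{k-1}\|^2$. So part {\rm(i)} holds for these matrices with $q$ replaced by $1/(1+\rho')\le2q$.
\end{remark}

\subsection{The doubly stochastic block iterative algorithm}

Suppose that $\bS$ and $\bT$ are independent, with sampling fractions $q_{\rm r}$ and $q_{\rm c}$, and that $\bA$ has full column rank. Under (\ref{scale}),
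$$\E[\|\bT\bT^\top\bA^\top\bS\bS^\top\bA\be\|^2]\le\|\bA\be\|^2/(q_{\rm r}q_{\rm c}).$$
The constant stepsize $q_{\rm r}q_{\rm c}$ therefore gives the mean square rate $1-q_{\rm r}q_{\rm c}/\kappa$. The next theorem shows that this dependence on $\kappa$ cannot be improved.

\begin{theorem}\label{double}
Let $m=n\ge3$, and let $\bS$ and $\bT$ be independent uniform block samples with fractions $q_{\rm r},q_{\rm c}<1$. Put $\rho=(q_{\rm r}^{-1}-1)(q_{\rm c}^{-1}-1)$, and let $\kappa\ge\max\{1,16/\rho\}$. There are a nonsingular system satisfying {\rm(\ref{scale})} and $\be^0\ne\mathbf0$ such that
$$\E[\|\be^N\|^2]\ge\left(1-\frac{16}{\rho\kappa}\right)^N\|\be^0\|^2$$
for all $N$ and all rules that choose a real $\gamma_k$ before the $k$th sample is drawn.
\end{theorem}
\begin{proof}
Let $\lambda=1/\kappa$, $\bv=(\bI_{:,1}-\bI_{:,2})/\sqrt2$, $\bA=\bI-(1-\sqrt\lambda)\bv\bv^\top$, and $\be^0=\bv$. Put $\br=\bA\be^{k-1}$ and $y=\bv^\top\be^{k-1}$. The conditional mean of $\bv^\top\be^k$ is $(1-\gamma_k\lambda)y$. Its centered part is a sum of three uncorrelated terms, one of which is $-\gamma_kX$ with
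$$X=\bv^\top(\bT\bT^\top-\bI)\bA(\bS\bS^\top-\bI)\br.$$
Only the first two diagonal entries of each sampling matrix occur in $X$. Their covariance matrices are at least $\frac12(q_{\rm r}^{-1}-1)\bI$ and $\frac12(q_{\rm c}^{-1}-1)\bI$. By independence,
$$\E_{k-1}[X^2]\ge\frac\rho4\sum_{i,j\le2}\bv_j^2\bA_{j,i}^2\br_i^2\ge\frac\rho{16}(\br_1^2+\br_2^2)\ge\frac\rho{16}(\bv^\top\br)^2=\frac{\rho\lambda}{16}y^2.$$
Consequently,
$$\E_{k-1}[(\bv^\top\be^k)^2]\ge\left(1-2\gamma_k\lambda+\frac{\rho\lambda\gamma_k^2}{16}\right)y^2\ge\left(1-\frac{16\lambda}\rho\right)y^2.$$
Taking expectations and iterating proves the theorem.
\end{proof}

\subsection{Short steps in an arbitrary order}

Suppose that the rows of $\bA$ are partitioned into blocks $\bA_c$, each with orthonormal rows, and consider
\begin{equation}\label{relax}
\bx^k=\bx^{k-1}-\omega_k\bA_{c_k}^\top(\bA_{c_k}\bx^{k-1}-\bb_{c_k}).
\end{equation}
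For uniformly sampled blocks, the stepsize range of \cite{DS} is $0<\omega_k<2$. With two blocks visited alternately, this range already contains Young's accelerated overrelaxation \cite{Y54}. With three blocks it gives no acceleration, whereas Theorem \ref{row} gives the exponent $\theta(1/3)<1$. Our example is a finite version of the representation behind Haagerup's positive definite functions on free groups \cite{Ha}.

\begin{theorem}\label{short}
For every $\kappa\ge36$ and $N\ge1$, there are a full column rank matrix $\bA$ and $\be^0\ne\mathbf0$ with the following properties. The matrix has $O(2^N)$ columns, consists of three blocks of orthonormal rows, and satisfies $\sigma_{\max}^2(\bA)/\sigma_{\min}^2(\bA)\le\kappa$. For all $c_k\in\{1,2,3\}$ and all $\omega_k\in[0,2]$, the iteration {\rm(\ref{relax})} gives
$$\|\be^N\|\ge(1-10/\kappa)^N\|\be^0\|.$$
\end{theorem}
\begin{proof}
Index the coordinate vectors $\bu_g$ by the words $g$ of length at most $N$ in the letters $1,2,3$ with no two equal adjacent letters. Let $\lambda=5/\kappa$. The block $\bA_c$ has the row $\sqrt\lambda\,\bu_\emptyset^\top-\sqrt{1-\lambda}\,\bu_c^\top$. For each nonempty word $g$ not beginning with $c$, it also has the row $(\bu_g-\bu_{cg})^\top/\sqrt2$ if $|g|<N$, and the row $\bu_g^\top$ if $|g|=N$. The rows of one block are unit vectors with disjoint supports, so $\|\bA\|^2\le3$.

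We have
$$\tfrac12(x_g-x_{cg})^2\ge\tfrac16x_g^2-\tfrac14x_{cg}^2,\qquad(\sqrt\lambda\,x_\emptyset-\sqrt{1-\lambda}\,x_c)^2\ge\tfrac\lambda5x_\emptyset^2-\tfrac14x_c^2.$$
In the sum over all rows, each nonempty word receives the coefficient $-1/4$ once and a coefficient of at least $1/6$ twice. Thus
$$\|\bA\bx\|^2\ge\frac{3\lambda}5x_\emptyset^2+\frac1{12}\sum_{g\ne\emptyset}x_g^2\ge\frac3\kappa\|\bx\|^2,$$
which proves the bound on the condition number.

Let $\mathbf Q_c=\bI-2\bA_c^\top\bA_c$. Suppose that $k\le N$ and that adjacent letters of $c_1,\dots,c_k$ are distinct. By induction, $\mathbf Q_{c_k}\cdots\mathbf Q_{c_1}\bu_\emptyset$ equals $(1-2\lambda)^k\bu_\emptyset$ plus a combination of vectors $\bu_g$ with $|g|\le k$ and first letter $c_k$. Indeed, when $k<N$, the next reflection $\mathbf Q_c$ sends each such $\bu_g$ to $\bu_{cg}$. Since $\mathbf Q_c^2=\bI$, every product $\mathbf Q$ of at most $N$ reflections satisfies $\bu_\emptyset^\top\mathbf Q\bu_\emptyset\ge(1-2\lambda)^N$.

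Finally, $\bI-\omega\bA_c^\top\bA_c=(1-\omega/2)\bI+(\omega/2)\mathbf Q_c$. For $\omega_k\in[0,2]$, the map from $\be^0$ to $\be^N$ is therefore a convex combination of such products. Taking $\be^0=\bu_\emptyset$ proves the theorem.
\end{proof}

\section{Concluding remarks}

We have shown that stepsizes alone accelerate block row sampling and block column sampling by a power of the condition number, at every fixed sampling fraction $q$. For uniform block sampling, the largest possible gain in the exponent has order $\sqrt q$. The exponent $1/2$ of momentum methods is out of reach for $q<1$, although it is approached as $q\to1$. Sampling rows and columns independently within the same update removes the gain entirely.

We have not found the exact exponent. For small $q$, the gain lies between $\sqrt q/58$ and about $(2/\pi)\sqrt q$. Our constants are not optimized, the estimates hold in exact arithmetic at the ends of cycles, and we make no claim about practical running times.

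\appendix
\section{Proof of Theorem \ref{large}}

Let $h$ be an integer so large that $K=4^h$ and $D=h2^{h+2}$ satisfy
$$K\ge16D,\qquad \frac{\log(7D)}{\log K}\le\frac12+\eta.$$
The constants $C,C_1,C_2$ below depend only on $h$, and $C$ may change between occurrences. Put $\psi(x)=\min\{x,\sqrt x\}$. This function is concave and subadditive on $[0,\infty)$.

{\it A group of Chebyshev steps}. For $k\in[h]$, let $P_k$ be the Chebyshev polynomial of degree $2^{k+1}$ for the interval $[4^{-k},1]$, normalized by $P_k(0)=1$. The usual formulas give $|P_k|\le1/\cosh4$ on that interval and $-P_k'(0)\ge2\cdot4^k\tanh4$. Since all its zeros lie in the interval,
$$|P_k(x)|\le\exp(-\min\{4^kx,1\}),\qquad 0\le x\le1.$$
Consequently
$$P(x)=\prod_{k=1}^hP_k(x)^{2^{h-k+1}}=\prod_{i=1}^D(1-\alpha_ix),\qquad1\le\alpha_i\le K,$$
satisfies $|P(x)|\le e^{-\psi(Kx)}$ on $[0,1]$. For $x\ge1$, Chebyshev's extremal inequality gives $|P(x)|\le(4x)^D\le e^{2D\sqrt x}$. As $\sqrt K\le D$, we obtain
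\begin{equation}\label{poly}
|P(x)|\,e^{-4D\psi(x)}\le e^{-\psi(Kx)},\qquad x\ge0.
\end{equation}

{\it The stepsizes}. Redefine $\cW_0=(1)$ and
$$\cR_j=\cW_0^{2^j}\cW_1^{2^{j-1}}\cdots\cW_{j-1}^2,\qquad\cW_j=\prod_{i=1}^D\left[\overline\cR_j\,(\alpha_iK^{j-1})\,\cR_j\right].$$
The product denotes concatenation, and the bar now reverses the order of the displayed factors of $\cR_j$. The step in $\cW_0$ has level $0$, and the $D$ displayed steps have level $j$. We use the list $\cR_J\overline\cR_J=(\gamma_1,\dots,\gamma_N)$. The number of steps in a ramp grows by a factor at most $7D$ per level, so $N\le C(7D)^J$.

Apart from its steps of level $j$, the list $\cW_j$ consists of $4D$ copies of $\cW_{j-1}$ and of lists $\cW_i$ with $i<j-1$. Induction and (\ref{poly}) give
\begin{equation}\label{decay}
\prod_{\gamma\in\cW_j}|1-\gamma\mu|\le e^{-\psi(K^j\mu)},\qquad0\le\mu\le1.
\end{equation}

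{\it Distances}. Give each step $s$ a nominal length $\tau_s$. Steps of level $0$ have length one. Steps of level $j$ have a common length, chosen so that $\cW_j$ has total length $K^j$. Then $\cR_j$ has length between $2K^{j-1}$ and $4K^{j-1}$. Since $K\ge16D$, a step of level $j$ satisfies
$$K^j/(2D)\le\tau_s\le K^j,\qquad\gamma_s\le K^j\le2D\tau_s.$$
Put $d(s,t)=1+\sum_{s<r<t}\tau_r$. Each long step is flanked by two ramps of its level, so Lemma \ref{chain}(a) holds with $\Lambda=K+1$.

We claim that the sums in Lemma \ref{chain}(b), with weights $\tau_s^2$, are at most $C$. If $t$ has level $0$, they are at most $\sum_{k\ge1}k^{-2}\le2$. Otherwise let $j$ be the level of $t$, with $j=J$ for an endpoint. The initial run of unit steps in the adjacent ramp contributes at most $2$. For $1\le i<j$, the $2^{j-i}$ factors $\cW_i$ of this ramp lie at distance at least $2^{j-i+1}K^{i-1}$, and each has $\sum\tau_s^2\le K^{2i}$. Summed over $i$, they contribute at most $K^2$. The remaining counted steps occupy nonoverlapping intervals $[x,x+\tau]$ with $x\ge K^{j-1}$ and $\tau\le K^j$. For them,
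$$\frac{\tau^2}{x^2}\le K^j(K+1)\left(\frac1x-\frac1{x+\tau}\right),$$
so they contribute at most $K(K+1)$. This proves the claim.

{\it Products over intervals}. For $s<t$, define
$$H(s,t)=\max_{0\le\mu\le1}\mu^2\prod_{s<r<t}(1-\gamma_r\mu)^2.$$
We show that at least one of the following holds:
\begin{equation}\label{alt}
H(s,t)\le\frac{C_1}{d(s,t)^2},\qquad\mbox{or}\qquad H(s,t)\le\frac{C_1\tau_r^2}{d(s,r)^2d(r,t)^2}\quad\mbox{for some }s<r<t.
\end{equation}
The copies of the lists $\cW_i$ in the recursive expansion are nested or disjoint. If no copy lies strictly between $s$ and $t$, there is at most one step between them, and (\ref{alt}) is immediate.

Otherwise let $i$ be the largest index of such a copy, and let $X\ge K^i$ be the total nominal length of the maximal such copies. By (\ref{decay}) and subadditivity, their factors have product at most $e^{-\psi(X\mu)}$ in absolute value.

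Any remaining step of level $j$ belongs to a copy of $\cW_j$ that contains $s$ or $t$. There are thus at most $2D$ remaining steps of each level. At most one of them has level at least $i+2$, since two such steps would have a copy of $\cW_{i+1}$ between them. Call this step $r$ if it exists. The other remaining steps have total nominal length at most $CX$, and their factors have product at most
$$\prod_{j=1}^{i+1}(1+K^j\mu)^{2D}\le\exp\big(C(X\mu)^{1/4}\big).$$
The product of all factors except that of $r$ is therefore at most $C(1+X\mu)^{-2}$ in absolute value.

If $r$ does not exist, or if $\tau_r\le X$, then $d(s,t)\le CX$ and $H(s,t)\le C/X^2$. If $\tau_r>X$, then $d(s,r),d(r,t)\le CX$ and $H(s,t)\le C\tau_r^2/X^4$. This proves (\ref{alt}).

{\it Summing the noise}. Let $\rho=q^{-1}-1$ and $f_t=\E[\|\bM\be^{t-1}\|^2]$. Expand (\ref{rec}) around its mean. The noise terms from different iterations are orthogonal in mean square, so
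$$f_t\le\kappa H(0,t)\|\be^0\|^2+\rho\sum_{s=1}^{t-1}\gamma_s^2H(s,t)f_s.$$
Thus $f_{N+1}$ is at most $\kappa\|\be^0\|^2$ times a sum over chains from $0$ to $N+1$, with factors $\rho\gamma_s^2$ and $H(s,t)$.

Take a chain with $k$ interior points. Apply (\ref{alt}) to each of its $k+1$ intervals, and insert the point $r$ whenever the second alternative is used. The new chain has $k'\le2k+1$ interior points, and it arises from at most $2^{k'}$ original chains.

Put $C_2=4D^2C_1$. Fix $\zeta\in(0,1]$, depending only on $h$, so small that Lemma \ref{chain}(b) holds for $w_s=2\zeta\tau_s^2$. Choose $q_\eta<1$ so that $C_2\rho\le\zeta^2$ for $q\ge q_\eta$. The term of the original chain is at most the product of the factors $\tau_s^2$ and $d^{-2}$ along the new chain, multiplied by
$$C_1(C_2\rho)^k\le C_1\zeta^{k'-1}.$$
Lemma \ref{chain} now yields
$$\E[\|\be^N\|^2]\le\kappa f_{N+1}\le\frac{2C_1\kappa^2}{\zeta\,d(0,N+1)^2}\|\be^0\|^2.$$
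Since $d(0,N+1)\ge K^{J-1}$, the right side is at most $\frac12\|\be^0\|^2$ for some $J$ with $K^J\le C\kappa$. For this $J$, we have $N\le C(7D)^J\le C_\eta\kappa^{1/2+\eta}$. \qed

\end{document}
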